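# What the accepted stretch moves reveal: the slow stage of burn-in of the many-walker Affine Invariant Ensemble Sampler on high dimensional Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

In a large dimension $n$, burn-in for the stretch move has a fast stage and a slow stage. The accepted stretching variables are lopsided during the fast stage. We ask whether they still say anything during the slow one. We let the number of walkers tend to infinity first, and then $n$. The stretch parameter is fixed, the target is Gaussian, and the initial distribution is a Gaussian with the correct mean and a covariance within a fixed factor of the target's.

In this setting we determine the slow stage exactly, up to any fixed multiple of $n^{3/2}$ iterations. All one-dimensional projections of the ensemble are asymptotically Gaussian. The precision matrix is asymptotically a combination of the initial and target precisions, with weights given by a scalar differential equation. We then follow one walker through a window of the slow stage that is much longer than $\sqrt n$ iterations. The normalised sum of its accepted log acceptance ratios estimates, within constant factors, the mean squared error of the ensemble covariance. This statistic does not use the true covariance.

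*Key words:* Affine Invariant Ensemble Sampler, Stretch Move, Burn-in, Scaling Limit, Convergence Diagnostics

## 1 Introduction

Most Markov Chain Monte Carlo (MCMC) methods must be tuned to the shape of the target. The affine invariant ensemble sampler (AIES) of Goodman & Weare (2010) takes that shape from a population of walkers instead. Through the `emcee` package (Foreman-Mackey et al. 2013), its stretch move has become a standard tool.

Huijser, Goodman & Brewer (2015) observed that in high dimensions a short transient is followed by a long stage in which the output looks stationary but has the wrong covariance. They wrote down an equation for the limit of many walkers and explained the short transient heuristically. They also proposed watching the accepted stretching variables $Z$, which fall mostly on one side of 1 while the transient lasts. That signal fades just as the deceptive stage begins. *Can the accepted moves still tell that the ensemble is wrong, and by how much?*

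To answer this we need to know what the ensemble does in the slow stage. The high dimensional analyses of the stretch move that we know of since then concern equilibrium. Chen (2025) finds the limiting acceptance rate and jump distance of one stationary move. Albert, Scheidegger & Kavetski (2026) model stationary autocorrelations by an ensemble Langevin diffusion with a fitted clock. Transient scaling limits are known for single-chain Metropolis algorithms (Christensen, Roberts & Rosenthal 2005; Jourdain, Lelièvre & Miasojedow 2015; Kuntz, Ottobre & Stuart 2019), and Beskos et al. (2018) treat a Metropolis chain with two time scales. For the stretch move there is a further difficulty. The fast variable stays out of equilibrium throughout the slow stage, by an amount that the ensemble itself determines. This turns out to be what the accepted moves record.

Section 2 fixes the setting: infinitely many walkers, a Gaussian target and a correctly centred Gaussian start. Section 3 describes the slow stage and Section 4 answers the question. Section 5 works out the autoregressive benchmark of Huijser et al. Section 6 contains the proofs.

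## 2 The AIES algorithm with many walkers

Fix $a>1$, and let $Z$ have density $g(z)=g(1)z^{-1/2}$ on $[1/a,a]$. Given a main walker $\mathbf X$ and a complementary walker $\mathbf Y$ in $\mathbb R^n$, the stretch move proposes $\mathbf X'=Z\mathbf X+(1-Z)\mathbf Y$. It is accepted with probability
$$p=\min(1,e^h),\qquad h=(n-1)\log Z+\log\pi(\mathbf X')-\log\pi(\mathbf X).$$
For each fixed $\mathbf Y$ this move is reversible with respect to the target $\pi$ (Goodman & Weare 2010).

We study the equation given by Huijser et al. (2015, Proposition 2) for the distribution $\mu_t$ of the walkers after $t$ iterations, when their number $L$ tends to infinity:
$$\frac{d}{dt}\int f\,d\mu_t=\mathbb E\big[(f(\mathbf X')-f(\mathbf X))\,p\big],\qquad \mathbf X,\mathbf Y\sim\mu_t\text{ independent}.\tag{1}$$
The right side is Lipschitz in total variation, so there is a unique solution. It is the law of a *tagged walker* $\mathbf X(t)$ that attempts moves at rate 1, each time with a fresh $\mathbf Y\sim\mu_t$.

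**Assumption 1.** The target is $\pi=N(\mathbf m,\Sigma)$ and the initial distribution is $\mu_0=N(\mathbf m,\Sigma_0)$, where $K^{-1}\Sigma\preceq\Sigma_0\preceq K\Sigma$. The constants $K$ and $a$ do not depend on $n$.

Any fixed amount of over-dispersion or under-dispersion is allowed. Throughout, $G$ is a standard normal variable.

## 3 The slow stage for a high dimensional Gaussian

In coordinates where $\pi$ is standard normal, a move in the slow stage is governed by three numbers:
$$r\approx(|\mathbf X|^2-n)/\sqrt n,\qquad \xi\approx\mathbf X\cdot\mathbf Y/\sqrt n,\qquad u=\sqrt n(1-Z).$$
We shall see that $h$ and $p$ are close to
$$h_0=u(r-\xi)-\tfrac32u^2,\qquad p_0(r,\xi,u)=\min(1,e^{h_0}),$$
that $r$ jumps to about $r-2u$, and that $\xi$ is nearly normal with some variance $q\ge1$. At equilibrium $q=1$, and $h_0$ is the limit found by Chen (2025).

We therefore introduce the jump process on $\mathbb R$ with generator
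$$\mathcal A_q\chi(r)=\mathbb E\int_{\mathbb R}\big(\chi(r-2u)-\chi(r)\big)\,p_0(r,\sqrt qG,u)\,du,$$
and write $\nu_q$ for its stationary distribution. For a function $\Phi(r,\xi)$ put
$$\Phi_q(r)=\mathbb E\,\Phi(r,\sqrt qG),\qquad \overline\Phi(q)=\int\Phi_q\,d\nu_q.$$
Define
$$m_k(r,\xi)=\int u^kp_0\,du,\qquad m_*(r,\xi)=\int u^2e^{h_0}\mathbf 1_{\{h_0<0\}}\,du,$$
$$\kappa(q)=\overline{m_*}(q),\qquad J(q)=-\overline{\xi m_1}(q)-\tfrac12\overline{m_2}(q).$$

**Proposition 2.** *For $q\in[1,K^2]$ the distribution $\nu_q$ exists, is unique and has all moments. The functions $\kappa$ and $J$ are Lipschitz on this interval, $\kappa>0$, and $\kappa(1)=\frac{16}{27}\sqrt{6/\pi}$. There are constants $c_K,C_K>0$ such that*
$$c_K(q-1)\le J(q)\le C_K(q-1).\tag{2}$$

For $\tau\ge0$ define
$$\Lambda(\tau)=\frac{(\Sigma_0^{-1}+\tau\Sigma^{-1})^{-1}}{A(\tau)},\qquad q(\tau)=1+\frac1n\operatorname{tr}\big[(\Sigma^{-1}\Lambda(\tau)-I)^2\big],$$
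where the scalar $A(\tau)$ is fixed by $\operatorname{tr}(\Sigma^{-1}\Lambda(\tau))=n$. The eigenvalues $\lambda_i$ of $\Sigma^{-1}\Lambda(\tau)$ have mean 1 and ratios at most $K^2$. Hence $\lambda_i\le K^2$ and $q=n^{-1}\sum\lambda_i^2\in[1,K^2]$. Let $\tau_t$ solve
$$\frac{d\tau}{dt}=\frac{2g(1)}{n^{3/2}}\,\frac{\kappa(q(\tau))}{A(\tau)},\qquad\tau_0=0.\tag{3}$$
Since $K^{-1}+\tau\le1/A(\tau)\le K+\tau$, the solution exists for all time and increases to infinity. Write $\Lambda_t=\Lambda(\tau_t)$ and $q_t=q(\tau_t)$.

**Theorem 3 (The slow stage).** *Under Assumption 1, fix $T>0$ and $k\in\mathbb N$, and let $t_n\to\infty$ arbitrarily slowly. As $n\to\infty$, the solution of (1) satisfies*
$$\int\big(\mathbf v\cdot(\mathbf x-\mathbf m)\big)^k\,d\mu_t(\mathbf x)-(\mathbf v^{\top}\Lambda_t\mathbf v)^{k/2}\,\mathbb EG^k\longrightarrow0,$$
*uniformly over $t_n\le t\le Tn^{3/2}$ and $\mathbf v^\top\Sigma\mathbf v=1$. In particular, $\Sigma^{-1/2}(\operatorname{Cov}\mu_t-\Lambda_t)\Sigma^{-1/2}\to0$ in operator norm, uniformly over these times.*

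In words, every projection of the ensemble looks as if it came from a tempered density proportional to $\mu_0^{A}\pi^{A\tau}$. The fast stage only rescales $\mu_0$, and the slow stage transfers weight from $\mu_0$ to $\pi$. The trace condition keeps the mean of $n^{-1}\log\pi$ at its equilibrium value along the whole path.

In terms of the slow time $s=g(1)t/n^{3/2}$, differentiation gives
$$\frac{d\lambda_i}{ds}=2\kappa(q)\,\lambda_i\,(q-\lambda_i).\tag{4}$$
The ensemble Kalman sampler obeys $\dot\lambda_i=2\lambda_i(1-\lambda_i)$ (Garbuno-Inigo et al. 2020), so each of its variances heads straight for the true value. The stretch move passes through the same shapes, but with a different normalisation and clock. While $q>1$, a direction whose variance is already correct is pushed away from the correct value.

For large $\tau$ we have $\lambda_i-1=O(1/\tau)$, and $\tau$ grows by a factor $e$ about every $n^{3/2}/(2g(1)\kappa(1))$ iterations. For $a=2$ this is $\frac{9\sqrt{3\pi}}{32}n^{3/2}\approx0.86\,n^{3/2}$.

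## 4 A convergence diagnostic from the accepted moves

Follow the tagged walker during $[t,t+W]$ and sum over its accepted moves:
$$\widehat J=\frac{\sqrt n}{g(1)W}\sum_{\text{accepted}}h,\qquad \widehat J_Z=\frac{\sqrt n}{g(1)W}\sum_{\text{accepted}}n\log Z.$$
The algorithm computes every summand anyway. Reversing a move changes the signs of $h$ and $\log Z$. So at equilibrium, for any target, their accepted values are distributed symmetrically about zero.

**Theorem 4 (Accepted moves measure the error).** *Under Assumption 1, fix $T>0$. Let $t$ and $W$ depend on $n$, with $t/\sqrt n\to\infty$, $W/\sqrt n\to\infty$ and $t+W\le Tn^{3/2}$. Then*
$$\widehat J-\frac1W\int_t^{t+W}J(q_{t'})\,dt'\longrightarrow0\quad\text{in probability}.$$
*Consequently, let $\mathrm{Err}$ be the average of $n^{-1}\operatorname{tr}[(\Sigma^{-1}\operatorname{Cov}\mu_{t'}-I)^2]$ over the window. For each $\varepsilon>0$, with probability tending to one,*
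$$c_K\,\mathrm{Err}-\varepsilon\le\widehat J\le C_K\,\mathrm{Err}+\varepsilon.$$
*If $W/n\to\infty$, both statements also hold for $\widehat J_Z$.*

Thus one walker measures the error of the whole ensemble in a vanishing fraction of the $n^{3/2}$ iterations needed to remove it. The sign does not depend on the kind of error. Even after an over-dispersed start, the accepted $\log Z$ in the slow stage are biased towards *expansion*. A histogram would hide this, because the values are of order $n^{-1/2}$ and the bias is of order $n^{-1}$.

The intuition is thermodynamic. The variable $\xi$ is drawn at temperature $q$ and then undergoes a Metropolis step at temperature 1. Once the trace is correct, any error of shape makes $q>1$, and $J(q)$ is the resulting flow of heat. For random walk Metropolis the sum of the accepted $h$ telescopes. Here the factor $Z^{n-1}$ prevents that.

## 5 AR(1) example

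The benchmark of Huijser et al. has $\mathbf m=0$ and $\Sigma_{ij}=\alpha^{|i-j|}$ with $0<\alpha<1$. Start from independent $N(0,\sigma_0^2)$ coordinates. The spectrum of $\Sigma$ lies in $[\frac{1-\alpha}{1+\alpha},\frac{1+\alpha}{1-\alpha}]$, so Assumption 1 holds. Define $\hat\alpha\in(0,\alpha)$ by
$$\hat\alpha+\frac1{\hat\alpha}=\alpha+\frac1\alpha+\frac{1-\alpha^2}{\alpha\sigma_0^2\tau_t}.$$
It increases from 0 to $\alpha$ with time.

**Corollary 5.** *Uniformly in $i,j$ and $t_n\le t\le Tn^{3/2}$,*
$$\operatorname{Cov}_{\mu_t}(x_i,x_j)=\frac{1-\alpha^2}{1+\alpha^2-2\alpha\hat\alpha}\Big[\hat\alpha^{|i-j|}+\frac{\hat\alpha(\alpha-\hat\alpha)}{1-\alpha\hat\alpha}\big(\hat\alpha^{i+j-2}+\hat\alpha^{2n-i-j}\big)\Big]+o(1).$$

*Proof.* The matrix $(1-\alpha^2)\Sigma^{-1}$ is tridiagonal, with off-diagonal entries $-\alpha$ and diagonal $(1,1+\alpha^2,\dots,1+\alpha^2,1)$. Let $\widehat\Sigma_{ij}=\hat\alpha^{|i-j|}$. Comparing entries, $\Lambda_t^{-1}$ is proportional to
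$$\widehat\Sigma^{-1}-\frac{\hat\alpha(\alpha-\hat\alpha)}{1-\hat\alpha^2}(\mathbf e_1\mathbf e_1^\top+\mathbf e_n\mathbf e_n^\top).$$
The Woodbury formula gives the bracket, up to $O(\alpha^n)$. The trace condition gives the prefactor, up to $O(1/n)$. Now apply Theorem 3. ∎

Away from its ends, the ensemble therefore has an AR(1) covariance with too little variance and too little correlation. For the first coordinate,
$$\operatorname{Var}_{\mu_t}(x_1)=\frac{1-\alpha^2}{1-\alpha\hat\alpha}\cdot\frac{1-\hat\alpha^2}{1-\hat\alpha^2+(\alpha-\hat\alpha)^2}+o(1).$$
Both factors are below 1. When $\alpha=0.9$ their product starts at $0.105$, whatever $\sigma_0$ is. These are the qualitative features that Huijser et al. report for $n=100$.

## 6 Theoretical causes of the behaviour in the slow stage

Positive constants $c,C$ may change from line to line. They may depend on $K,a,T$, on moment orders and on test functions, but not on $n$. A function is *tame* if it is locally Lipschitz and both it and its gradient grow at most polynomially. For tame $\Phi$ there is a $k$ such that, for $q\in[1,K^2]$ and $q'\ge0$,
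$$|\Phi_{q'}(r)-\Phi_q(r)|\le C|q'-q|\,(1+|r|+q')^k.\tag{5}$$

### 6.1 The limiting radial process

**Lemma 6.** *For $q\in[1,K^2]$, $\nu_q$ exists, is unique and has moments bounded uniformly in $q$. For tame $\Phi$, the equation $\mathcal A_q\chi=\Phi_q-\overline\Phi(q)$ has a solution that is tame uniformly in $q$, and $\overline\Phi$ is Lipschitz.*

*Proof.* We have $p_0=1$ for $u$ between $0$ and $\frac23(r-\xi)$, and $p_0\le e^{-3x^2/2}$ at distance $x$ from that interval. So each $m_k$ is tame, and the jump rate $\omega=(m_0)_q$ is comparable to $1+|r|$.

Let $P$ be the kernel of the jump chain $r\mapsto r'$. As $|r|\to\infty$, the ratio $r'/r$ converges with all moments to the uniform law on $[-\frac13,1]$, uniformly in $q$. That law has absolute moments at most $5/12$. Hence $V=|r|^k$ satisfies $PV\le V/2+C$ for each $k\ge1$. Also $P$ has a positive density, continuous in $(q,r,r')$, so it is uniformly minorised on each sublevel set of $V$.

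Under these two conditions Harris' theorem (Hairer & Mattingly 2011) gives a unique invariant law $\tilde\nu$, with $\tilde\nu(V)\le C$, and
$$|P^l\psi-\tilde\nu(\psi)|\le Ce^{-cl}(1+V)\quad\text{whenever }|\psi|\le1+V.$$
The constants are uniform in $q$. The stationary law of the jump process is then $\nu_q\propto\tilde\nu/\omega$, and it has a positive density.

The function $\psi=(\Phi_q-\overline\Phi(q))/\omega$ has $\tilde\nu(\psi)=0$. So $\chi=-\sum_{l\ge0}P^l\psi$ is a solution of polynomial growth. It satisfies
$$\omega(r)\chi(r)=\tfrac12\,\mathbb E\int\chi(r')\,p_0\big(r,\sqrt qG,\tfrac{r-r'}2\big)\,dr'-\Phi_q(r)+\overline\Phi(q).$$
Differentiating $p_0$ in $r$ costs only a polynomial factor, so $\chi$ is tame.

Finally $\mathcal A_q\chi=(\Phi^\chi)_q$, where $\Phi^\chi(r,\xi)=\int(\chi(r-2u)-\chi(r))p_0\,du$ is tame. By stationarity and (5),
$$\overline\Phi(q')-\overline\Phi(q)=\nu_{q'}\big(\Phi_{q'}-\Phi_q+\mathcal A_q\chi-\mathcal A_{q'}\chi\big)=O(|q'-q|).\qquad∎$$

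*Proof of Proposition 2.* We have $m_*=-\partial_\xi m_1=m_2-\frac8{81}|r-\xi|^3$. Thus $m_*$ is tame and positive, and Lemma 6 applies to $\kappa$ and $J$. Gaussian integration by parts gives
$$(\xi m_1)_q=-q\,(m_*)_q,\qquad J(q)=q\kappa(q)-\tfrac12\overline{m_2}(q).\tag{6}$$

Put $r'=r-2u$ and $\xi'=\xi+u$. The involution $\iota(r,\xi,u)=(r',\xi',-u)$ preserves Lebesgue measure, and
$$h_0=\tfrac14(r^2-r'^2)+\tfrac12(\xi^2-\xi'^2).$$
In particular $p_0/(p_0\circ\iota)=e^{h_0}$. Let $F$ be the finite measure with density $f=\nu_q(r)\phi_q(\xi)p_0$, where $\phi_q$ is the $N(0,q)$ density. Then $J(q)=\frac12\int(\xi^2-\xi'^2)\,dF$.

The function $e^{-r^2/4-\xi^2/2}p_0$ is invariant under $\iota$. Hence $\nu_1=N(0,2)$ and $J(1)=0$. The upper bound in (2) follows by Lipschitz continuity. Moreover (6) gives $\overline{m_2}(1)=2\kappa(1)$, so $\kappa(1)=\frac8{81}\mathbb E|\sqrt3G|^3$, which is the stated value.

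For the lower bound we use an entropy production identity of the kind in Schnakenberg (1976). With $\psi(r)=\log\nu_q(r)+r^2/4$,
$$\ell:=\log\frac f{f\circ\iota}=\psi(r)-\psi(r')+\tfrac12(1-q^{-1})(\xi^2-\xi'^2).$$
Since $\int e^{-\ell}dF=\int dF$, the negative parts of $\ell$ and of $\psi(r)-\psi(r')$ are integrable. By stationarity $r$ and $r'$ have the same law under $F$. Truncating $\psi$, and applying monotone convergence to the positive and negative parts of the difference, gives $\int(\psi(r)-\psi(r'))\,dF=0$. Therefore
$$(1-q^{-1})J(q)=\int(\ell-1+e^{-\ell})\,dF.$$
The integrand is non-negative. Restrict it to $u\in[1,2]$, $\xi\in[0,1]$ and $|r|\le C$, where $\nu_q([-C,C])\ge\frac12$. There $f\ge c\,\nu_q(r)$. For fixed $r$ and $u$, $\ell$ is affine in $\xi$ with slope $-(1-q^{-1})u$. So $|\ell|\ge(1-q^{-1})/4$ on at least half of $[0,1]$. The integral is thus at least $c(1-q^{-1})^2$, which proves (2). ∎

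### 6.2 A single stretch move

By affine invariance we may take $\mathbf m=0$, $\Sigma=I$ and $\Sigma_0$ diagonal. Then $\Lambda_t=\operatorname{diag}(\lambda_i)$. By uniqueness in (1), $\mu_t$ is invariant under changing the sign of any one coordinate. We call this *sign symmetry*. From now on we use the slow time $s\le g(1)T$, and $\mathcal F_s$ is the history of the tagged walker. Put
$$\rho=|\mathbf X|^2/n,\qquad R=\sqrt n(\rho-1),\qquad\boldsymbol\theta=\mathbf X/\sqrt\rho.$$
Let $\rho_Y,R_Y,\boldsymbol\eta$ be the same quantities for $\mathbf Y$, and set
$$\xi=\boldsymbol\theta\cdot\boldsymbol\eta/\sqrt n,\qquad u=\sqrt n(1-Z),\qquad\Xi=1+|R|+|\xi|.$$
Primes denote proposed values, $\Delta$ denotes a proposed increment, and $\mathbb E_Y$ integrates over $\mathbf Y$ alone.

A random variable is $O_*(1)$ if it is bounded in every $L^k$, and $o_*(1)$ if it tends to zero in every $L^k$. It is *negligible* if it does so exponentially fast in $n$. All such statements are uniform in the times and coordinate indices concerned.

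**Lemma 7.** *There is an interval $\mathcal I=[1/B,B]$, with $B>1$ independent of $n$, with the following property. At any time, both before and after an attempted move, $\mathbb P(\rho\notin\mathcal I)\le2e^{-n}$. Moreover $\|\rho\|_k\le Cn^{3/2}$ for every $k$.*

*Proof.* Outside a ball $\{\rho\le C\}$ the measure $\mu_0$ has mass at most $e^{-n}$, and inside it $d\mu_0/d\pi\le e^{Cn}$. So $\mu_0$ is at most $e^{Cn}\pi$ plus a measure of mass $e^{-n}$. Every move preserves $\pi$, so this bound persists. By the Chernoff bound we can choose $B$ with $\pi(\rho\notin\mathcal I)\le e^{-(C+1)n}$.

Acceptance can be written as $h+E\ge0$ with $E$ standard exponential. So each move increases $\rho$ by at most $2\log a+2E/n$. This gives the moment bound. ∎

Let $\tilde p=pZ^{-1/2}$ if $\rho,\rho_Y\in\mathcal I$ and $Z\in[1/a,a]$, and $\tilde p=0$ otherwise. All our test functions are bounded by polynomials in $n$ and $\rho$. By Lemma 7, the generator of the tagged walker in slow time is, up to a negligible term,
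$$\mathcal Gf=n\,\mathbb E_Y\int\Delta f\;\tilde p\,du.\tag{7}$$
For the same reason the restriction $\rho'\in\mathcal I$ can be imposed or lifted inside such integrals at negligible cost. We impose it when estimating increments and lift it when using sign symmetry. Negligible terms are omitted below.

Let $\Psi(\rho)=\frac12(\rho-1-\log\rho)$ and $U=n\min(\Psi(\rho),\max_{\mathcal I}\Psi)$. On $\mathcal I$ we have $cR^2\le U\le CR^2$. Direct calculation gives
$$h=u\Big(R-\sqrt{\rho\rho_Y}\,\xi+\frac1{\sqrt n}\Big)-\frac{u^2}2\Big(\frac{|\mathbf X-\mathbf Y|^2}n+\frac{n-1}{n\zeta^2}\Big),\tag{8}$$
$$\Delta R=-2u\Big(\rho-\frac{\sqrt{\rho\rho_Y}\,\xi}{\sqrt n}\Big)+\frac{u^2}{\sqrt n}\,\frac{|\mathbf X-\mathbf Y|^2}n,\tag{9}$$
$$\boldsymbol\theta'=\gamma(\boldsymbol\theta+b\boldsymbol\eta),\qquad b=\frac u{Z\sqrt n}\sqrt{\frac{\rho_Y}\rho},\qquad\gamma=Z\sqrt{\frac\rho{\rho'}}=\Big(1+\frac{2b\xi}{\sqrt n}+b^2\Big)^{-1/2},\tag{10}$$
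$$n\,\Delta\Psi(\rho)=-h-\log Z+n\log\gamma.\tag{11}$$
In (8), $\zeta$ lies between 1 and $Z$ and comes from Taylor's formula for $\log Z$.

**Lemma 8.** *Suppose $\rho,\rho_Y\in\mathcal I$.*

1. *Both $p$ and $p_0(R,\xi,u)$ are at most $\bar p=\min(1,e^{C|u|\Xi-cu^2})$, and $\int|u|^k\sqrt{\bar p}\,du\le C\,\Xi^{k+1}$.*
2. *If also $\rho'\in\mathcal I$, then $|b|+|\Delta\rho|+|\gamma-1|\le C|u|/\sqrt n$, $\ \gamma\le1+C\xi^2/n$, and $(\Delta U)_+^k\,p\le C(1+\xi^2)^k\sqrt{\bar p}$.*
3. *There are $C_0,c_0>0$ such that, if $|R|\ge C_0(1+|\xi|)$ and $c_0\le u/R\le2c_0$, then $Z\in[1/a,a]$, $p=1$ and $U'\le(1-c)U$.*

*Proof.* Part 1 follows from (8).

The first bound in part 2 follows from (9) and (10), since $|u|+|\xi|\le C\sqrt n$. For the second, use $\gamma^{-2}\ge1-\xi^2/n$ if $\xi^2\le n/4$, and $\gamma\le aB$ otherwise. Now (11) gives $\Delta U\le C(1+\xi^2)-h$. As $h_-^k\sqrt p\le C$, the third bound follows.

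For part 3, take $C_0$ large and $c_0$ small. Then $|1-Z|\le2c_0B$ is small, and (8) gives $h\ge|u|(|R|/2-C|u|)\ge0$. The first bracket in (9) lies in $[1/(2B),2B]$, and $|R|\le B\sqrt n$. So $R'/R\in[\frac12,1-c]$. Since $\Psi$ is convex with $\Psi(1)=0$, we get $U'\le(1-c)U$. ∎

### 6.3 Moment bounds

Let $s_*$ be the largest $s\le g(1)T$ such that $\max_i\mathbb E\theta_i^4\le3K^4+1$ throughout $[0,s]$. At time zero, $\rho$ concentrates at $n^{-1}\operatorname{tr}\Sigma_0$. So the mixed moments of $\boldsymbol\theta$ of any fixed order are initially within $o(1)$ of those of $N(0,\Lambda_0)$, and $s_*>0$ for large $n$. We work on $[0,s_*]$ and show at the end that $s_*=g(1)T$.

Khintchine's inequality states that $\|\sum\pm a_i\|_k\le C(\sum a_i^2)^{1/2}$ for independent fair signs. With sign symmetry and $|\boldsymbol\theta|^2=|\boldsymbol\eta|^2=n$, it gives for $k\ge2$
$$\mathbb E\big[|\xi|^k\mid\mathbf X\big]+\mathbb E\big[|\xi|^k\mid\mathbf Y\big]\le C\max_i\mathbb E|\theta_i|^k.\tag{12}$$

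**Lemma 9.** *On $[0,s_*]$ we have $\theta_i=O_*(1)$. For $k\in\mathbb N$ and $n^{-2}\le s-s'\le n^{-1}$,*
$$\mathbb E\big[R_s^{2k}\mid\mathcal F_{s'}\big]\le C\big(n(s-s')\big)^{-2k}.\tag{13}$$
*In particular $\|R_s\|_k\le C\max(1,(ns)^{-1})$ for $s\ge n^{-2}$.*

*Proof.* By Lemma 8 and (12) with $k=4$, upward jumps contribute at most $Cn(1+|R|)$ to $\mathcal GU$. Given $\mathbf X$, with probability at least $\frac12$ we have $\rho_Y\in\mathcal I$ and $|\xi|\le C$. So for large $|R|$ the moves in part 3 contribute at most $-cn|R|U$. Hence
$$\mathcal GU\le n(C-c|R|^3),\qquad\int_0^{s_*}\mathbb E|R|^3\,ds\le C.\tag{14}$$
The second inequality follows from the first because $0\le U\le Cn$.

Let $k$ be even, and let $V=1+U/n$, which is bounded. We have $\Delta(V\theta_i^k)=\theta_i^k\Delta V+V'\Delta(\theta_i^k)$. Expand $\gamma^k(\theta_i+b\eta_i)^k$, and use $\gamma^k\le1+C\xi^2/n$ and $|V'\gamma^k-V|\le C|u|/\sqrt n$. This gives
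$$nV'\Delta(\theta_i^k)\le nkV\,b\,\theta_i^{k-1}\eta_i+C\xi^2\theta_i^k+Cu^2\big(|\theta_i|^{k-1}|\eta_i|+\eta_i^k\big).$$
The sign of $Y_i$ enters $h$ only through the term $-Z(1-Z)X_iY_i$, whose sign is opposite to that of $b\theta_i\eta_i$. Since $p$ increases with $h$, sign symmetry shows that the first term on the right contributes a non-positive amount to (7).

By Lemma 8 and Young's inequality, for any $\varepsilon>0$,
$$\mathcal G(V\theta_i^k)\le\theta_i^k\big(C-c|R|^3+C(1+|R|)+\varepsilon\,\mathbb E_Y\Xi^3\big)+C_\varepsilon\mathbb E_Y[\Xi^3\eta_i^k].$$
For small $\varepsilon$ the bracket is at most $C$. Take expectations, integrating the last term over $\mathbf X$ first and using (12). Since $\eta_i$ has the law of $\theta_i$,
$$\frac d{ds}\mathbb E[V\theta_i^k]\le C(1+\mathbb E|R|^3)\,\mathbb E[V\theta_i^k].$$
Gronwall's inequality and (14) give $\theta_i=O_*(1)$.

Now (12) bounds all conditional moments of $\xi$. The argument for (14) then gives $\mathcal GU^k\le n(C-cU^{k+1/2})$. With $y=n(s-s')\le1$ and $x=y\sqrt U$,
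$$(\partial_s+\mathcal G)(y^{2k+1}U^k)\le n\big((2k+1)x^{2k}-cx^{2k+1}+C\big)\le Cn.$$
Integrating from $s'$ gives $y^{2k+1}\mathbb E[U_s^k\mid\mathcal F_{s'}]\le Cy$, which is (13). ∎

By a *monomial* we mean a monomial of fixed degree in the coordinates of $\boldsymbol\theta$. A move changes a monomial $f$ by at most $|u|n^{-1/2}$ times a polynomial in the relevant $|\theta_i|$ and $|\eta_i|$. Lemmas 8 and 9 therefore give, for $n^{-2}\le s_1\le s_2\le s_*$,
$$\mathbb E|f(\boldsymbol\theta_{s_2})-f(\boldsymbol\theta_{s_1})|\le C\sqrt n\int_{s_1}^{s_2}\max\big(1,(ns)^{-2}\big)\,ds.\tag{15}$$

### 6.4 The fast stage

**Lemma 10.** *For every monomial $f$, $\mathbb Ef(\boldsymbol\theta_s)=\mathbb Ef(\boldsymbol\theta_0)+o(1)$ uniformly for $s\le\min(2/n,s_*)$.*

*Proof.* Fix $t_0$ and first consider unscaled times $t\le t_0$. We use the tree representation of Wild (1951) and McKean (1966). Trace back the tagged walker, its complementary walkers, their complementary walkers, and so on. This gives a finite binary tree whose law does not depend on $n$, with mean number of leaves $e^t$. The leaves carry independent $N(0,\Sigma_0)$ vectors, and each internal node is an attempted move.

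The two inputs at a node are linear combinations of disjoint sets of leaves, with weight vectors $\mathbf w$ and $\tilde{\mathbf w}$. Consider the ideal rule that accepts exactly when
$$h_*(Z):=\log Z-\frac{\operatorname{tr}\Sigma_0}{2n}\big((Z^2-1)|\mathbf w|^2+(1-Z)^2|\tilde{\mathbf w}|^2\big)>0.$$
Under this rule the final weights sum to 1 and are independent of the leaf vectors. Given the weights, the output is $N(0,|\mathbf w|^2\Sigma_0)$. So its direction has exactly the initial law.

If the true and ideal rules agree below a node, then at that node $h/n-h_*(Z)=O_P(n^{-1/2})$. Also $h_*''\le-a^{-2}$, and $Z$ has a bounded density and is independent of the input weights. So $\mathbb P(|h_*(Z)|\le n^{-1/4})\le Cn^{-1/8}$. By induction over the tree, the two rules agree everywhere with probability tending to one.

Thus the law of $\boldsymbol\theta$ changes by $o(1)$ in total variation up to time $t_0$. By Lemma 9, its moments change by $o(1)$ too. By (15), the further change between $s=g(1)t_0n^{-3/2}$ and $s=2/n$ is at most $C(t_0^{-1}+n^{-1/2})$. Let $n\to\infty$ and then $t_0\to\infty$. ∎

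### 6.5 Averaging in the slow stage

For vectors write $\langle w,w'\rangle=n^{-1}\sum w_iw_i'$ and $|w|_n^2=\langle w,w\rangle$. Products and absolute values of vectors are taken coordinatewise in these expressions. Let $q$ and $\lambda=(\lambda_i)$ be the deterministic quantities of Section 3 at the current time. Define
$$\hat\lambda_i=\mathbb E\theta_i^2,\qquad D_w=\langle w,\theta^2-\lambda\rangle,\qquad\delta(s)=\sup_{s'\le s}\ \sup_{|w|_n\le1}\|D_w(s')\|_2.$$
Then $|\hat\lambda-\lambda|_n\le\delta$. We aim to show that $\delta\to0$. Errors will be measured by
$$\mathcal E=(1+|R|)^k\big(|D_\lambda|+|\theta^2|_n\,\delta\big),$$
where $k$ is a fixed exponent that may increase from line to line.

**Lemma 11.** *Let $1/n\le s\le s_*$. For tame $\Phi$, tame $\chi$, a monomial $f$ and $l\in\{0,2\}$,*
$$\mathbb E_Y[\eta_i^l\,\Phi(R,\xi)]=\mathbb E[\theta_i^l]\,\Phi_q(R)+O(\mathcal E)+o_*(1),\tag{16}$$
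$$n^{-1}\mathcal G\chi(R)=\mathcal A_q\chi(R)+O(\mathcal E)+o_*(1),\tag{17}$$
$$\begin{aligned}\mathcal Gf={}&\sum_i\Big[(m_*)_q(R)\,(q-\hat\lambda_i)\,\theta_i\partial_if+\tfrac12(m_2)_q(R)\,\big(\hat\lambda_i\partial_i^2f-\theta_i\partial_if\big)\Big]\\&+O\Big(\mathcal E\sum_i\big(|\theta_i\partial_if|+|\partial_i^2f|\big)\Big)+o_*(1).\end{aligned}\tag{18}$$

*Proof.* In this range $R,R_Y,\xi,\theta_i,\eta_i$ are all $O_*(1)$.

Given $\mathbf X$ and all the $|Y_j|$, the variable $\xi$ is a sum $\sum\pm a_j$ with independent fair signs and $a_j=|\theta_j\eta_j|/\sqrt n$. Its variance is $\hat q=\langle\theta^2,\eta^2\rangle$. The mean central limit theorem (Goldstein 2010) bounds the Wasserstein-1 distance from such a sum to $\sqrt{\hat q}\,G$ by $\sum a_j^3/\sum a_j^2$. This is at most $\max_ja_j=o_*(1)$.

Take an optimal coupling. All moments are bounded, so interpolation gives $\xi-\sqrt{\hat q}\,G=o_*(1)$. The left side of (16) is therefore $\mathbb E_Y[\eta_i^l\Phi_{\hat q}(R)]+o_*(1)$. Next,
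$$\hat q-q=D_\lambda+\langle\theta^2,\eta^2-\lambda\rangle,\qquad\text{so}\qquad\big(\mathbb E_Y(\hat q-q)^2\big)^{1/2}\le|D_\lambda|+|\theta^2|_n\,\delta.$$
Here we used that $\boldsymbol\eta$ is an independent copy of $\boldsymbol\theta$. Jensen's inequality gives $\mathbb E_Y\hat q^{\,k}\le C$. Now (5) and the Cauchy–Schwarz inequality prove (16).

Let $\mathsf P$ denote any fixed polynomial in $|u|,|R|,|R_Y|,|\xi|$ and the finitely many relevant $|\theta_i|,|\eta_i|$. Write $h_0$ and $p_0$ for their values at $(R,\xi,u)$. From (8)–(10),
$$h=h_0+O(\mathsf Pn^{-1/2}),\qquad\tilde p=p_0+O(\bar p\,\mathsf Pn^{-1/2}),\qquad\Delta R=-2u+O(\mathsf Pn^{-1/2}),$$
$$b=\frac u{\sqrt n}+O(\mathsf Pn^{-1}),\qquad\gamma=1-\frac{u\xi+u^2/2}n+O(\mathsf Pn^{-3/2}).\tag{19}$$
The estimate for $\tilde p$ also holds when $Z\notin[1/a,a]$, since then $|u|\ge c\sqrt n$. By Lemma 8, $\int\mathsf P\bar p\,du=O_*(1)$. Hence $n^{-1}\mathcal G\chi(R)=\mathbb E_Y\Phi^\chi(R,\xi)+o_*(1)$, and (16) gives (17).

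Taylor expansion of $f$ gives, with $m_1$ and $m_2$ evaluated at $(R,\xi)$,
$$\begin{aligned}\mathcal Gf={}&\sum_i\partial_if\cdot n\,\mathbb E_Y\!\int b\,\eta_i\,\tilde p\,du-\sum_i\theta_i\partial_if\;\mathbb E_Y\big[\xi m_1+\tfrac12m_2\big]\\&+\tfrac12\sum_{i,j}\partial_i\partial_jf\;\mathbb E_Y[\eta_i\eta_jm_2]+o_*(1).\end{aligned}$$
Changing the sign of $Y_i$ changes $\xi$ by $2|\theta_i\eta_i|/\sqrt n$. As $m_2$ is tame, sign symmetry makes the terms with $i\ne j$ equal to $o_*(1)$.

The same sign change leaves $b$ fixed and replaces $h$ by $h+\beta$, where
$$\beta=2Z(1-Z)X_iY_i=2u\theta_i\eta_i/\sqrt n+O(\mathsf P/n).$$
So in the first sum we may replace $p$ by
$$\tfrac12\big(\min(1,e^h)-\min(1,e^{h+\beta})\big)=-\frac\beta2\int_0^1e^{h+x\beta}\mathbf 1_{\{h+x\beta<0\}}\,dx.$$
Enlarge $\Xi$ by $|\theta_i\eta_i|$, so that $\bar p$ serves for both signs. The last integrand then differs from $e^{h_0}\mathbf 1_{\{h_0<0\}}$ by at most
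$$C\bar p\,\big(\mathsf Pn^{-1/4}+\mathbf 1_{\{|h_0|\le n^{-1/4}\}}\big).$$
Since $\partial_u^2h_0=-3$, the set $\{u:|h_0|\le n^{-1/4}\}$ has length $O(n^{-1/8})$. It follows that
$$n\,\mathbb E_Y\int b\,\eta_i\,\tilde p\,du=-\theta_i\,\mathbb E_Y[\eta_i^2\,m_*(R,\xi)]+o_*(1).$$
Applying (16) to each term, and then (6), proves (18). ∎

Call an adapted process $H$ *slow* if $H_s=O_*(1)$ and $H_s-H_{s'}=o_*(1)$ whenever $s,s'\in[1/n,s_*]$ and $|s-s'|\le n^{-3/4}$. By (15) and interpolation, monomials are slow. So are the $D_w$, uniformly over $|w|_n\le1$.

Let $s\ge2/n$ and $|w|_n\le1$. Replace $D_w(s)$ by $D_w(s-1/n)$, condition on $\mathcal F_{s-1/n}$ and apply (13). This gives the first of the two bounds
$$\big\|(1+|R|)^kD_w\big\|_2\le C\delta+o(1),\qquad\big\|(1+|D_w|)\,\mathcal E\big\|_2\le C\delta+o(1).\tag{20}$$
The second follows from the first, because $|D_\lambda|\le2K^2$ and $(1+|R|)^k(1+|D_w|)\,|\theta^2|_n=O_*(1)$.

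The next lemma uses the corrector method of Papanicolaou, Stroock & Varadhan (1977).

**Lemma 12.** *Let $H$ be slow and $\Phi$ tame. Let $[s_1,s_2]\subset[2/n,s_*]$ have length $l$. Then*
$$\mathbb E\Big|\int_{s_1}^{s_2}H\big(\Phi_q(R)-\overline\Phi(q)\big)\,ds\Big|\le C\int_{s_1}^{s_2}\|H_s\|_2\,\delta(s)\,ds+o(1)\,l+C\Big(\sqrt{\frac ln}+\frac1n\Big).$$

*Proof.* Cut the interval into at most $1+ln^{3/4}$ pieces of length at most $n^{-3/4}$. On one piece, let $H^\circ$ and $q^\circ$ be the values at the left end, and let $\chi$ be the solution from Lemma 6 for $q^\circ$. By (5) and (17),
$$H\big(\Phi_q(R)-\overline\Phi(q)\big)=H^\circ n^{-1}\mathcal G\chi(R)+O(|H|\,\mathcal E)+o_*(1).$$
By (20), the last two terms give the first two terms of the bound.

The integral of $\mathcal G\chi(R)$ over the piece is an increment of $\chi(R)$ minus a martingale increment. After multiplication by $H^\circ/n$, the increments of $\chi(R)$ contribute at most $C(1+ln^{3/4})/n$ in total. The martingale has predictable quadratic variation growing at rate $n\,O_*(1)$. So the weighted martingale increments add up to a martingale of variance at most $Cl/n$. ∎

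### 6.6 The evolution of the ensemble and of the accepted moves

*Proof of Theorem 3.* We first show that $\delta(s_*)\to0$. On $[0,\min(2/n,s_*)]$, Lemma 10 gives $\mathbb E[(\theta_i^2-\lambda_i)(\theta_j^2-\lambda_j)]=o(1)$ for $i\ne j$. So $\delta=o(1)$ there.

For $s\ge2/n$ and $|w|_n\le1$, apply (18) to $f=\theta_i^2$, average with weights $w_i$ and use (4):
$$\begin{aligned}(\partial_s+\mathcal G)D_w={}&2\big((m_*)_q(R)-\kappa(q)\big)\langle w,\lambda(q-\lambda)\rangle\\&+2(m_*)_q(R)\big(D_{w(q-\hat\lambda)}-\langle w\lambda,\hat\lambda-\lambda\rangle\big)+(m_2)_q(R)\big(\langle w,\hat\lambda-\lambda\rangle-D_w\big)\\&+O\big((1+|D_{|w|}|)\,\mathcal E\big)+o_*(1).\end{aligned}$$
The $\hat\lambda_i$ are bounded. So by (20) the last two lines have $L^2$ norm at most $C\delta+o(1)$.

Also, by (10),
$$\Delta D_w=(\gamma^2-1)\langle w,\theta^2\rangle+2\gamma^2b\langle w,\theta\eta\rangle+\gamma^2b^2\langle w,\eta^2\rangle.$$
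Khintchine's inequality gives $\sqrt n\langle w,\theta\eta\rangle=O_*(1)$. With (19), this shows that $n\,\mathbb E\int(\Delta D_w)^2\tilde p\,du=O(1/n)$.

Apply Dynkin's formula to $D_w^2$. Treat the first line of the drift by Lemma 12, with $H=D_w\langle w,\lambda(q-\lambda)\rangle$, and the rest by Cauchy–Schwarz. Taking suprema gives
$$\delta(s)^2\le o(1)+C\int_0^s\delta(s')^2\,ds'.$$
By Gronwall's inequality $\delta(s_*)\to0$. Hence $\mathcal E=o_*(1)$ on $[2/n,s_*]$.

Lemmas 10–12 now show that, for every monomial $f$ and $s\le s_*$,
$$\mathbb Ef(\boldsymbol\theta_s)=\mathbb Ef(\boldsymbol\theta_0)+\int_0^s\mathbb E\sum_i\Big[\kappa(q)(q-\hat\lambda_i)\theta_i\partial_if+\tfrac12\overline{m_2}(q)\big(\hat\lambda_i\partial_i^2f-\theta_i\partial_if\big)\Big]ds'+o(1).\tag{21}$$
For $f=\theta_i^2$ the integrand is $2\kappa(q)\hat\lambda_i(q-\hat\lambda_i)$. Comparison with (4) gives $\hat\lambda_i=\lambda_i+o(1)$, uniformly in $i$. So we may replace $\hat\lambda_i$ by $\lambda_i$ in (21).

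Up to $o(1)$, (21) is then the triangular linear system satisfied by the moments of the independent diffusions
$$d\vartheta_i=\big(\kappa(q)(q-\lambda_i)-\tfrac12\overline{m_2}(q)\big)\vartheta_i\,ds+\sqrt{\overline{m_2}(q)\,\lambda_i}\;dB_i,\qquad\vartheta_i(0)\sim N(0,\lambda_i(0)).$$
These are centred Gaussian, and by (4) their variances are $\lambda_i(s)$. Induction on the degree and Gronwall's inequality show that each mixed moment of $\boldsymbol\theta$ is within $o(1)$ of that of $N(0,\operatorname{diag}\lambda)$, uniformly on $[0,s_*]$. In particular $\mathbb E\theta_i^4\le3K^4+o(1)$. These moments are continuous in $s$, so $s_*=g(1)T$ for large $n$.

Finally, expand $\mathbb E(\mathbf v\cdot\boldsymbol\theta)^k$ for $|\mathbf v|=1$. By sign symmetry only monomials with even exponents contribute. Their coefficients are non-negative and add up to $\mathbb E(\sum\pm v_i)^k\le C$. So the claim holds for $\boldsymbol\theta$, uniformly in $\mathbf v$. By Lemma 9, $\|\rho-1\|_k\le C\max(n^{-1/2},t^{-1})$. The claim therefore holds for $\mathbf X=\sqrt\rho\,\boldsymbol\theta$ when $t\ge t_n$. ∎

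*Proof of Theorem 4.* In slow time the window is an interval $[s_1,s_2]$ of length $l=g(1)Wn^{-3/2}$. We have $nl\to\infty$, and $s_1\ge2/n$ for large $n$. By Lemma 7, with probability $1-O(n^{3/2}e^{-n})$ all its accepted moves have $\rho,\rho_Y,\rho'\in\mathcal I$. We sum over such moves only.

By (19), $\sum\log\gamma$ is a martingale of variance $O(l/n)$ plus
$$\int_{s_1}^{s_2}\Big(-\mathbb E_Y\big[\xi m_1(R,\xi)+\tfrac12m_2(R,\xi)\big]+o_*(1)\Big)ds.$$
By (16) and Lemma 12 with $H=1$,
$$\frac1l\sum\log\gamma-\frac1l\int_{s_1}^{s_2}J(q)\,ds\longrightarrow0\quad\text{in probability}.$$

Summing (10) and (11) over the accepted moves gives two telescoping identities:
$$\sum\log Z=\sum\log\gamma+\tfrac12\log\frac{\rho_{s_2}}{\rho_{s_1}},\qquad\sum h=(n-1)\sum\log\gamma-\tfrac12\log\frac{\rho_{s_2}}{\rho_{s_1}}-(U_{s_2}-U_{s_1}).$$
By Lemma 9, $U=O_P(1)$ and $\log\rho=O_P(n^{-1/2})$ at both ends. Since $\widehat J=(nl)^{-1}\sum h$, the first claim follows. For $\widehat J_Z=l^{-1}\sum\log Z$ the boundary term vanishes when $l\sqrt n\to\infty$, that is, when $W/n\to\infty$.

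By Theorem 3, $\mathrm{Err}$ is within $o(1)$ of the average of $q-1$ over the window. The two-sided bound now follows from (2). ∎

## 7 Discussion

For a Gaussian target, a correctly centred Gaussian start and infinitely many walkers, the accepted moves do record the error in the slow stage. The information is in the running sum of $h$ or $\log Z$. Its slope is comparable to the mean squared error of the covariance, and it costs no extra evaluations of the target.

Several restrictions should be kept in mind. The error is averaged over directions, so a defect confined to $o(n)$ directions is not detected. We have not treated a wrong initial mean or a non-Gaussian target. In those cases a persistent slope still contradicts equilibrium, but we have not shown that a zero slope implies a correct covariance.

We have also let $L\to\infty$ before $n\to\infty$, so the choice $L=2n$ of Huijser et al. is not covered. Their slow stage has the qualitative features of Corollary 5. However, it is reported to last far longer than the scale $0.86\,n^{3/2}$ suggests, and we do not account for that difference. When $L$ is proportional to $n$, each pair of walkers has a non-vanishing chance of interacting during the slow stage, and we expect a different limit.
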